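# Model flexibility is almost free on a two-dimensional pitch: minimax rates for Expected Threat action values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Football clubs rate actions by the change they cause in the probability of scoring. The Expected Threat model estimates this probability on a grid, and current guidance is to keep the grid coarse, because the estimation error grows with the number of cells $M$. This study shows that, for action values, this growth can be removed almost entirely. If artificial passes are added between neighbouring cells, the estimation part of the total squared error in $n$ possessions is $O(\sqrt{n\log M})$. This holds for possessions of any length and needs no Markov, mixing or coverage assumption. For Markov chains whose threat surface has bounded Dirichlet energy, the minimax error is determined up to constants for all $n$ and $M$, and the modified estimator attains it.

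The minimax error is also determined for Lipschitz scoring probabilities on a continuous $d$-dimensional state space, jointly in $n$ and the mean possession length $H$. The bounds match up to a factor $\sqrt{\log H}$ for $d=2$ and up to constants otherwise. The pitch is the critical case: possession length has no effect for $d=1$, at most a logarithmic effect for $d=2$, and a polynomial effect for $d\ge3$. Without the modification, every uniform grid can be far from optimal. A rule of thumb sets the number of artificial passes from the data.

## 1 Introduction

Few passes and dribbles lead directly to a goal. Clubs therefore value them through models of the probability that a possession will end in one. The Expected Threat model [1, 2] is a common choice, since it only requires counting how the ball moves between the cells of a grid.

The user has to choose this grid. Van Arem, Söhl, Bruinsma and Jongbloed [3] bound the maximal estimation error by $O(M\sqrt{\log M/N})$ for $M$ cells and $N$ events, taking a Markov chain on the grid as the truth. Their simulations lead them to recommend about 130 cells for four seasons of data. The same trade-off is used to compare zone layouts in handball [4]. However, a coarse grid assigns the value zero to every move within a cell. This raises the question of how accurately action values can be estimated at all, and whether the trade-off belongs to the problem or only to the estimator.

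In reinforcement learning, the counting estimator is known as least-squares temporal difference learning [5]. Minimax rates for nonparametric policy evaluation are available [6, 7]. They concern the values themselves, assume stationary sampling or coverage, and depend polynomially on the effective horizon. Differences of values can behave better. Cheikhi and Russo [8] show this asymptotically for a fixed finite chain. Ollivier [9] and Liu and Olshevsky [10] connect temporal difference learning to the Dirichlet norm, which measures errors in such differences. The bounds in [10] are for fixed features and involve a mixing time. These results do not give the best accuracy of action values as a joint function of resolution, sample size and possession length.

The aim here is to find that accuracy and a simple estimator that attains it. The estimator adds artificial passes between neighbouring cells. This is a form of Laplacian regularization, which is classical for prediction on graphs [11], as is its analysis through electrical resistance [12]. Theorem 1 bounds its error for arbitrary possessions. Theorems 2 and 3 give the minimax rates on a grid and on a continuous state space. Throughout, accuracy means the squared error of the action values, which differs from the maximal error over cells used in [3].

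## 2 Expected Threat

The data consist of $n$ possessions. Possession $i$ has events $k=0,\dots,\tau_i-1$ and an outcome $Y_i$, equal to 1 for a goal and 0 otherwise. Event $k$ starts in the cell $S_{i,k}$. Let $\mathcal F_{i,k}$ be the information available just before this event, with $\mathcal F_{i,k}\subseteq\mathcal F_{i,k+1}\subseteq\mathcal F_{i+1,0}$ for all $k\geq 0$. It is only assumed that $\tau_i\ge1$ is an almost surely finite stopping time, that $S_{i,k}$ is known at time $k$, and that $Y_i$ is known at time $\tau_i$. The true scoring probability
$$V_{i,k}=P(Y_i=1\mid\mathcal F_{i,k})$$
may therefore depend on the exact ball position, the other players and the history of the match.

Events are indexed by $t=(i,k)$ with $k<\tau_i$. For an array $x=(x_{i,k})_{k\le\tau_i}$, write $\Delta x_t=x_{i,k+1}-x_{i,k}$. The true value of action $t$ is $\xi_t=\Delta V_t$. These values are martingale differences, so
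$$q:=E\sum_t\xi_t^2=\sum_iE[V_{i,0}(1-V_{i,0})].$$
In particular, $q$ is at most $n/4$ and at most the expected number of goals.

A *surface* is a function $f$ from the cells to $[0,1]$. It defines an array by $f_{i,k}=f(S_{i,k})$ for $k<\tau_i$ and $f_{i,\tau_i}=Y_i$. Its loss and its approximation error are
$$L(f)=\sum_i(f_{i,0}-V_{i,0})^2+\sum_t(\Delta f_t-\xi_t)^2,\qquad A(f)=\sum_t(f_t-V_t)^2.$$
The loss covers the starting value of each possession and the value of each action in the data. Events that are to be rated can always be included in the data, and players are often rated on the games used for fitting [13]. The loss also controls such ratings. If player $p$ has $N_p$ actions and an error $e_p$ in mean action value, then $\sum_pN_pe_p^2\le L(f)$ by the Cauchy–Schwarz inequality.

Write $s\sim s'$ if the cells $s$ and $s'$ share a side. Any other connected graph on the cells may be used as well. Let $N_s$ count the events in $s$, let $N_{s\to s'}$ count the moves from $s$ to $s'$, and let $G_s$ count the goals from $s$. For $\lambda\ge0$, define $\widehat{xT}_\lambda$ as the solution $f$ of
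$$(N_s+\lambda\deg s)\,f(s)=G_s+\sum_{s'}\big(N_{s\to s'}+\lambda\mathbf 1\{s\sim s'\}\big)f(s').\tag{1}$$
For $\lambda=0$ this is the ordinary Expected Threat estimator, defined on the visited cells. For $\lambda>0$ it is the same estimator after adding $\lambda$ artificial passes from each cell to each neighbour. The resulting chain can reach the end of a possession from every cell. Hence (1) has a unique solution, which is a surface and can be computed by the usual iteration.

The roughness of a function on the cells is measured by its Dirichlet energy $\mathcal E(f)=\mathcal E(f,f)$, where
$$\mathcal E(f,g)=\sum_{\{s,s'\}:\,s\sim s'}(f(s)-f(s'))(g(s)-g(s'))=f^\top\Gamma g.$$
Here $\Gamma$ is the graph Laplacian. Let $\Gamma^+$ be its pseudoinverse and put $R=\max_s\Gamma^+_{ss}$.

**Theorem 1.** *For every $\lambda>0$ and every fixed surface $g$,*
$$E\,L(\widehat{xT}_\lambda)\le4\,E\,A(g)+\lambda\,\mathcal E(g)+\frac{qR}{\lambda}+2\sqrt q.\tag{2}$$
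*On a square grid with $M$ cells, $R\le4+\log M$.*

If $g$ is a 1-Lipschitz function on the unit square evaluated at the cell centres, then $\mathcal E(g)\le2$ for every $M$. With $\lambda$ of order $\sqrt{n\log M}$, the last three terms of (2) are then $O(\sqrt{n\log M})$. This remains true when most cells contain no data and when possessions are arbitrarily long.

## 3 Methods

This section proves Theorem 1, refines it, and prepares the lower bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on the dimension $d$.

For arrays that vanish at the end of each possession, put $\|x\|^2=\sum_ix_{i,0}^2+\sum_t(\Delta x_t)^2$. Thus $L(f)=\|f-V\|^2$. Two such arrays satisfy
$$\|x\|^2=-2\sum_tx_t\Delta x_t,\qquad\|x\|^2\le4\sum_tx_t^2,\qquad\Big|\sum_tx_t\Delta y_t\Big|\le\|x\|\Big(\sum_ty_t^2\Big)^{1/2}.\tag{3}$$
The identity follows by telescoping $x^2$ and is a pathwise form of the one used in [9, 10]. The second relation uses $(a-b)^2\le2a^2+2b^2$. The third follows from summation by parts and Cauchy–Schwarz.

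Multiplying (1) by $\phi(s)$ and summing over $s$ shows that $f=\widehat{xT}_\lambda$ satisfies
$$\sum_t\phi(S_t)\Delta f_t=\lambda\,\mathcal E(\phi,f)\qquad\text{for every function }\phi\text{ on the cells}.\tag{4}$$
Taking $\phi=f$ gives $\sum_t(\Delta f_t)^2=\sum_i(Y_i^2-f_{i,0}^2)-2\lambda\mathcal E(f)\le n$. Therefore
$$E\,L(\widehat{xT}_\lambda)\le 3n+2q\le4n.\tag{5}$$

**Lemma 1.** *For a $d$-dimensional box of cells with all side lengths in $[\ell,2\ell]$, where $\ell\geq1$,*
$$R\lesssim\ell\quad(d=1),\qquad R\lesssim\log(3\ell)\quad(d=2),\qquad R\lesssim1\quad(d\ge3).$$
*For an $m\times m$ square, $R\le4+2\log m$.*

*Proof.* Let the sides be $m_1,\dots,m_d$. The Laplacian has an orthonormal eigenbasis of products of cosines, indexed by $0\le k_j<m_j$. The squared entries are at most $2^d/\prod_jm_j$. The eigenvalues are $\sum_j4\sin^2(\pi k_j/(2m_j))\ge4\sum_jk_j^2/m_j^2$. Hence
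$$R\le\frac{2^{d-2}\max_jm_j^2}{\prod_jm_j}\sum_{k\ne0}|k|_\infty^{-2}.$$
At most $d(j+1)^{d-1}$ indices have $|k|_\infty=j$, which gives the three rates. For the square there are $2j+1$ such indices, so $R\le\sum_{j=1}^{m-1}(2j+1)/j^2\le4+2\log m$. ∎

*Proof of Theorem 1.* Put $Z(s)=\sum_{t:S_t=s}\xi_t$, $Z_0=\sum_t\xi_t$ and $W=\Gamma^+Z$. By orthogonality of martingale differences, the $Z(s)$ are centred and uncorrelated, and their variances sum to $q$. Consequently,
$$EW=0,\qquad E\,\mathcal E(W)=E[Z^\top\Gamma^+Z]\le qR,\qquad EZ_0^2=q.\tag{6}$$
If $\bar\phi$ denotes the average of $\phi$ over the cells, then
$$\sum_t\phi(S_t)\xi_t=\bar\phi Z_0+\mathcal E(\phi,W),\qquad(\phi(s)-\bar\phi)^2\le R\,\mathcal E(\phi).\tag{7}$$
Both follow from $\Gamma^+\Gamma\phi=\phi-\bar\phi$, the second by Cauchy–Schwarz.

Let $f=\widehat{xT}_\lambda$, $u=f-g$, $\eta=g-V$ and $e=f-V=u+\eta$. By (3) and (4),
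$$L(f)=-2\sum_tu_t(\Delta f_t-\xi_t)-2\sum_t\eta_t\Delta e_t=-2\lambda\mathcal E(u,f)+2\sum_tu_t\xi_t-2\sum_t\eta_t\Delta e_t.$$
The last term is at most $2A(g)+L(f)/2$. With (7), this gives for every data set
$$L(f)\le4A(g)+4\bar uZ_0+4\big[\mathcal E(u,W)-\lambda\mathcal E(u,f)\big].\tag{8}$$
The last term of (8) equals $4\mathcal E(u,W-\lambda g)-4\lambda\mathcal E(u)$, which is at most $\mathcal E(W-\lambda g)/\lambda$. By (6), this has expectation at most $qR/\lambda+\lambda\mathcal E(g)$. Finally, $E[\bar uZ_0]=E[(\bar f-\tfrac12)Z_0]\le\sqrt q/2$. This proves (2), and Lemma 1 gives the bound on $R$. ∎

To obtain sharp rates in all regimes, $R$ has to be replaced by the corresponding constant of a small block of cells.

**Proposition 1.** *Suppose that the possessions, including their arrays $V_{i,\cdot}$, are independent. Partition the cells into $K$ connected blocks, and let $R_*$ be the largest constant $R$ of a block, viewed as a graph of its own. Then for every $\lambda>0$ and every fixed surface $g$,*
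$$E\,L(\widehat{xT}_\lambda)\le C\Big(E\,A(g)+\lambda\mathcal E(g)+K+\frac{qR_*}{\lambda}\Big),$$
*where $C$ is an absolute constant.*

The proof telescopes the squared error divided by a concave weight. Concavity produces an extra positive term, which controls the noise in the block averages. This device is in the spirit of the Bellman function method of harmonic analysis [14].

*Proof. Step 1: an identity for one move.* For $a,b\in[0,1]$, put
$$\rho=1+b(1-b),\qquad z=(a-b)/\rho,\qquad\psi=2z+(1-2b)z^2.$$
Then $1\le\rho\le5/4$ and $|\psi|\le3|z|\le3$. Consider a move from $(a,b)$ to $(a',b')\in[0,1]^2$. Direct expansion gives
$$\Delta(\rho z^2)=\rho'(\Delta z)^2+2z\Delta(\rho z)-z^2\Delta\rho,\qquad\Delta\rho=(1-2b)\Delta b-(\Delta b)^2.$$
Since $\rho z=a-b$, it follows that
$$D:=\rho'(\Delta z)^2+z^2(\Delta b)^2=\Delta(\rho z^2)-2z\Delta a+\psi\Delta b.\tag{9}$$
Moreover, $\Delta a-\Delta b=\rho'\Delta z+z\Delta\rho$ with $|\Delta\rho|\le|\Delta b|$, and $|\Delta\psi|\le4|\Delta z|+2|z\Delta b|$. Hence
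$$(\Delta a-\Delta b)^2\le\tfrac94D,\qquad(\Delta\psi)^2\le20D,\qquad\psi^2(\Delta b)^2\le9D.\tag{10}$$

*Step 2: summing the identity.* Take $(a,b)=(f,g)$ with $f=\widehat{xT}_\lambda$, and let $\eta=g-V$. Then $z$ and $\psi$ are functions of the cell and vanish at the end of a possession. Define
$$\mathcal D=\sum_i(\rho z^2)_{i,0}+\sum_tD_t+\lambda\sum_{(s,s'):\,s\sim s'}D_{s\to s'},$$
where the last sum runs over ordered pairs, and insert (9). The terms $\Delta(\rho z^2)$ cancel the first sum along the possessions, and cancel in pairs for the artificial passes. The terms $z\Delta a$ sum to zero by (4). What remains is
$$\mathcal D=\sum_t\psi_t\xi_t+\sum_t\psi_t\Delta\eta_t-\lambda\mathcal E(\psi,g).\tag{11}$$
By (10), (3) and $\xi=\Delta g-\Delta\eta$,
$$\|\psi\|^2+2\lambda\mathcal E(\psi)\le20\mathcal D,\qquad\sum_t\psi_t^2\xi_t^2\le18\mathcal D+72A(g),\qquad L(f)\le\tfrac92\mathcal D+8A(g).$$
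So the last two terms of (11) sum to at most
$$\sqrt{20\mathcal D\,\big(A(g)+\lambda\mathcal E(g)\big)}\le\mathcal D/4+20\big(A(g)+\lambda\mathcal E(g)\big).$$
Put $\kappa=1/112$ and
$$\Phi=\sup_{|\phi|\le3}\Big[\sum_t\phi(S_t)\xi_t-\kappa\sum_t\phi(S_t)^2\xi_t^2-\kappa\lambda\mathcal E(\phi)\Big].$$
The first term of (11) is at most $\Phi+\mathcal D/4+A(g)$. Thus $\mathcal D\le2\Phi+42A(g)+40\lambda\mathcal E(g)$, and it remains to bound $E\Phi$.

*Step 3: the noise.* Removing the edges between blocks can only increase $\Phi$, and splits it into a sum over blocks. For a block $B$, define $\mathcal E_B$ and $W_B$ as before for the graph $B$. Put $Z_B=\sum_{s\in B}Z(s)$, $Q=\sum_{t:S_t\in B}\xi_t^2$ and $q_B=EQ=EZ_B^2$. A block with $q_B=0$ contributes zero.

Let $c$ be the average of $\phi$ on $B$, and let $Q'=\min\{Q,\lambda/(2R_*)\}$, with $Q'=Q$ if $R_*=0$. By (7), $\phi^2\ge c^2/2-R_*\mathcal E_B(\phi)$ on $B$. Hence
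$$\sum_{t:S_t\in B}\phi(S_t)^2\xi_t^2\ge Q'\min_B\phi^2\ge\tfrac12c^2Q'-\tfrac12\lambda\mathcal E_B(\phi).$$
Using the identity in (7), the contribution of $B$ is at most
$$\sup_{|c|\le3}\big(cZ_B-\tfrac12\kappa c^2Q'\big)+\frac{\mathcal E_B(W_B)}{2\kappa\lambda}.$$
The second term has expectation at most $q_BR_*/(2\kappa\lambda)$. On the event $\{Q\ge q_B/2\}$, the first term is at most $\kappa^{-1}Z_B^2(1/q_B+R_*/\lambda)$, which has expectation $\kappa^{-1}(1+q_BR_*/\lambda)$.

On the complementary event, the first term is at most $3|Z_B|$. Write $Q=\sum_iQ_i$ as a sum over possessions. Since $\xi_t^2\le1$ and $E[\sum_{l>k}\xi_{i,l}^2\mid\mathcal F_{i,k+1}]\le1/4$, expanding the square gives $EQ_i^2\le\frac32EQ_i$. Independence and Chebyshev's inequality yield $P(Q<q_B/2)\le6/q_B$. By Cauchy–Schwarz, this event contributes at most $3\sqrt6$ to the expectation. Summing over the blocks gives $E\Phi\lesssim K+qR_*/\lambda$. ∎

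In the lower bounds, an *estimator* is any rule that uses the data to assign a number to each $V_{i,0}$ and each $\xi_t$. Its loss $L$ is the sum of the squared errors. It does not have to come from a surface. The next lemma adapts Assouad's argument [15] to this loss.

**Lemma 2.** *Let a model be indexed by finitely many independent uniform signs $\zeta_w$. Suppose that the data are a function of a pair $(U,\omega)$ with the following properties.*

- *The variable $U$ is independent of $\zeta$. It determines the set of events and a label $w_t$ for each event, and consecutive events of a possession have different labels.*
- *Given $U$ and $\zeta$, the $\omega_t$ are independent signs with means $\theta\zeta_{w_t}$.*
- *The true values are $V_t=c_t+a_t\zeta_{w_t}$, where $c_t$ and $a_t$ are functions of $(U,\omega)$ and $|a_t|=a$.*

*Let $N_w$ count the events with label $w$. Then, averaged over $\zeta$, every estimator satisfies*
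$$EL\ge a^2\,E\sum_w\big(N_w-\theta^2N_w^2\big).$$

*Proof.* Given $(U,\omega)$, the signs $\zeta_w$ are independent. The conditional variance of $\xi_t$ is therefore at least $a^2\operatorname{Var}(\zeta_{w_t}\mid U,\omega)$. Given $U$, let $p_\pm$ be the two possible probability mass functions of the $N_w$ signs with label $w$. By Cauchy–Schwarz,
$$E[\operatorname{Var}(\zeta_w\mid U,\omega)\mid U]=\sum\frac{2p_+p_-}{p_++p_-}\ge\Big(\sum\sqrt{p_+p_-}\Big)^2=(1-\theta^2)^{N_w}\ge1-\theta^2N_w.$$
Summing over the events proves the lemma. ∎

The effect of possession length is captured by a family of chains on $[0,1]^d$, called *ladders* below. Fix an integer $J\ge1$, and put $\delta=1/(16J)$ and $y_j=\frac12+(j-J)\delta$ for $0\le j\le2J$. For $0<j<2J$, level $j$ is the slab
$$\Big\{x\in[0,1]^d:\ \frac j{2J}\le x_1<\frac j{2J}+\frac1{4J}\Big\}.$$
Choose a distribution $\nu_j$ on each level and a function $\sigma$ with $|\sigma|\le\frac12$ and $\int\sigma\,d\nu_j=0$ for all $j$. A possession starts from $\nu_J$. At a position $x$ in level $j$, a direction $\epsilon=\pm1$ is drawn with probability $(1+\epsilon\sigma(x))/2$, and the next position is drawn from $\nu_{j+\epsilon}$. If $j+\epsilon\in\{0,2J\}$, the possession ends instead, with a goal with probability $y_{j+\epsilon}$.

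Because $\sigma$ is centred, the levels follow a simple random walk. A possession thus has mean length $J^2$, and its number of visits to any level is dominated by a geometric variable with mean $J$. The function
$$v(x)=y_j+\delta\sigma(x),\qquad x\text{ in level }j,$$
equals its own expectation after one event, so it is the scoring probability. Points in levels $j\ne j'$ are at least $4\delta|j-j'|$ apart, while their values differ by at most $2\delta|j-j'|$. If $v$ is 1-Lipschitz on the support of each $\nu_j$, it therefore extends to a 1-Lipschitz function from the cube to $[0,1]$. At unused positions, the chain is defined to end at once, with a goal with probability $v(x)$.

## 4 Results

The first result concerns the setting of [3], in which the truth is a Markov chain on the grid. Let $\mathcal M_M$ be the class of absorbing chains on the $m\times m$ grid, $M=m^2$, whose true surface satisfies $\mathcal E(xT)\le1$. Moves between any two cells are allowed. The starting distribution and the possession lengths are unrestricted, and $n$ independent possessions are observed.

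**Theorem 2.** *For all $n,m\ge1$,*
$$\inf_{\text{estimators}}\ \sup_{\mathcal M_M}EL\ \asymp\ r:=\min\Big\{n,\ M,\ \sqrt{n\log(3+M/\sqrt n)}\Big\}.$$
*The estimator $\widehat{xT}_\lambda$ with $\lambda=r$ attains this rate. The ordinary estimator has $\sup_{\mathcal M_M}EL\gtrsim\min\{n,M\}$.*

*Proof.* Write $\Lambda=\log(3+M/\sqrt n)$.

*Upper bound.* Take $g=xT$, so that $A(g)=0$. If $r=n$, use (5). If $r=M$, use Proposition 1 with single cells as blocks, for which $R_*=0$. Otherwise $r=\sqrt{n\Lambda}$ and $M\ge\sqrt n$. Divide each side into $\lceil n^{1/4}\rceil\le m$ intervals whose lengths differ by at most one. Then $K\le4\sqrt n$, and $R_*\lesssim\Lambda$ by Lemma 1. Proposition 1 gives $EL\lesssim\lambda+\sqrt n+n\Lambda/\lambda\lesssim r$.

*Lower bound.* Put $k=\lfloor\sqrt r\rfloor$ and $K=k^2\in[r/4,r]$. The grid contains $K$ disjoint squares of side $2\varrho+1$, where $\varrho=\lfloor(\lfloor m/k\rfloor-1)/2\rfloor$. Call their centres $s_w$ and define
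$$b_w(s)=\Big(1-\frac{\log(1+|s-s_w|_\infty)}{\log(2+\varrho)}\Big)_+.$$
These functions have disjoint supports. At most $8(j+1)$ edges join the cells at distances $j$ and $j+1$ from $s_w$. Across each of them, $b_w$ changes by at most $1/((j+1)\log(2+\varrho))$. Summing over $j\le\varrho$ gives $\mathcal E(b_w)\lesssim1/\log(2+\varrho)$. With $x=M/\sqrt n$,
$$(2+\varrho)^2\ge\max\Big\{4,\frac M{4K}\Big\}\ge\max\Big\{4,\frac x{4\sqrt{\log(3+x)}}\Big\},$$
so $\log(2+\varrho)\gtrsim\Lambda$.

Let $xT=\frac12+a\sum_w\zeta_wb_w$ with $a^2=cK/n$. Each edge meets at most two supports, so $\mathcal E(xT)\lesssim cK^2/(n\Lambda)\le c$. Fix an absolute constant $c\le1/16$ such that $\mathcal E(xT)\le1$. From every cell $s$, let the chain end with a shot that is scored with probability $xT(s)$, and let possessions start at a uniformly chosen centre. Lemma 2 applies with $U$ the starting cells, $\omega=2Y-1$ and $\theta=2a$. Since $K\le n$, one has $E\sum_wN_w^2\le2n^2/K$. Therefore $EL\ge cK(1-8c)\gtrsim r$.

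*Ordinary estimator.* Let every possession be a single shot from a uniformly chosen cell, scored with probability $1/2$. Each visited cell contributes at least $1/4$ to the expected loss. The expected number of visited cells is $\gtrsim\min\{n,M\}$. ∎

The optimal error thus grows linearly in $M$ only until $M\approx\sqrt n$. Beyond that point, it grows like the square root of a logarithm. For $M=n$, the optimal loss per possession is of order $\sqrt{\log n/n}$, while that of the ordinary estimator need not tend to zero.

Theorem 2 takes the grid as given, whereas the real pitch is continuous. The state may also contain further continuous variables, such as the distance to the nearest defender. For $H\ge1$, let $\mathcal C_{d,H}$ be the class of Markov chains on $[0,1]^d$ with a 1-Lipschitz scoring probability and mean possession length at most $H$. The data are the exact positions and outcomes of $n$ independent possessions. Write $\mathcal R_d=\inf\sup_{\mathcal C_{d,H}}EL$, where the infimum runs over all estimators.

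**Theorem 3.** *Let $n,H\ge1$.*

*(a) The minimax loss satisfies*
$$\mathcal R_1\asymp n^{1/3},\qquad\sqrt n\lesssim\mathcal R_2\lesssim\sqrt{n\log(3H)},\qquad\mathcal R_d\asymp\min\Big\{n,\ n^{\frac d{d+2}}H^{\frac{d-2}{d+2}}\Big\}\quad(d\ge3).$$
*All upper bounds are attained by $\widehat{xT}_\lambda$ on a uniform grid.*

*(b) There is a single chain in $\mathcal C_{2,H}$ for which the ordinary estimator has $EL\gtrsim\min\{n,\sqrt{nH}\}$ on every $m\times m$ grid.*

*Proof of (a). Upper bounds.* Use $m^d$ equal cubes, and let $g$ be the scoring probability at their centres. Then $EA(g)\lesssim nH/m^2$ and $\mathcal E(g)\le d\,m^{d-2}$.

- For $d\ge3$, take $m=\lceil(nH^2)^{1/(d+2)}\rceil$ and $\lambda=\sqrt{nm^{2-d}}$. Theorem 1 and Lemma 1 give $EL\lesssim nH/m^2+\sqrt{nm^{d-2}}$. Together with (5), this is the stated rate.
- For $d=2$, take $m=\lceil(nH^2)^{1/4}\rceil$ and the blocks from the proof of Theorem 2. Then $K\lesssim\sqrt n$ and $R_*\lesssim\log(3H)$. Apply Proposition 1 with $\lambda=\sqrt{n\log(3H)}$.
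- For $d=1$, take $m=\lceil nH\rceil$, use $K=\lceil n^{1/3}\rceil$ nearly equal blocks, and put $\lambda=mK$. Then $R_*\lesssim m/K$, and Proposition 1 gives $EL\lesssim1+K+n/K^2\lesssim n^{1/3}$.

*Lower bounds.* Use a ladder with $J=1$ for $d=1$ and $J=\lfloor\sqrt H\rfloor$ otherwise. Put
$$p=\big\lceil(2nJ^{2-d})^{1/(d+2)}\big\rceil,\qquad h=\frac1{8Jp},\qquad\theta=\frac1{2p}.$$
Let $\nu_j$ be uniform on the points of $h\mathbb Z^d\cap[0,1)^d$ in level $j$. There are $2K$ such points, where $K=p(8Jp)^{d-1}$. Divide them into $K$ pairs, and give the two points of each pair the orientations $o=1$ and $o=-1$. For the point with orientation $o$ in pair $w$, set $\sigma=\theta o\zeta_w$. Then $\sigma$ is centred on each level. Values of $v$ within a level differ by at most $2\delta\theta=h/2$, so the ladder belongs to $\mathcal C_{d,H}$ for every $\zeta$.

At a visit to pair $w$, the orientation and the next direction have joint distribution $(1+\theta\zeta_wo\epsilon)/4$. Equivalently, $\epsilon$ is uniform and $\omega=o\epsilon$ is an independent sign with mean $\theta\zeta_w$. Lemma 2 therefore applies with $a=\delta\theta$, where $U$ consists of all directions, pairs and outcomes.

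The expected number of events is $nJ^2$. The number of events in one level has second moment at most $2n^2J^2$. There are fewer than $2J$ levels, and given the levels, the pairs are independent and uniform. Hence $E\sum_wN_w^2\le nJ^2+4n^2J^3/K$. The choice of $p$ ensures $p^2K\ge2nJ$, so
$$EL\ge\delta^2\theta^2nJ^2\Big(1-\frac1{4p^2}-\frac{nJ}{p^2K}\Big)\ge\frac n{4096\,p^2}\gtrsim\min\Big\{n,\ n^{\frac d{d+2}}J^{\frac{2(d-2)}{d+2}}\Big\}.$$
This gives all three lower bounds.

*Proof of (b).* With probability $1/2$, a possession is a single shot from a uniform position in $[0,1]\times[0,\frac12)$, scored with probability $1/2$. Otherwise it follows a ladder with $J=\lfloor\sqrt H\rfloor$. Here $\nu_j$ is uniform on the segment where level $j$ meets the edge $x_2=1$, and $\sigma$ increases linearly from $-\frac12$ to $\frac12$ along this segment. On each segment, $v$ has slope $1/4$ and stays within $1/16$ of $1/2$. So the combined chain belongs to $\mathcal C_{2,H}$.

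Given the directions, the ladder positions $X_t$ are independent, and $\sigma(X_t)$ has a density of at least $1/2$ on $[-\frac12,\frac12]$. The grid cuts each segment into at most $k=2+m/(4J)$ pieces. Let their relative lengths be $\ell_1,\ell_2,\dots$. After conditioning on all cells and outcomes as well, the positions remain independent. The expected conditional variance of $\sigma(X_t)$ is at least $\sum_l\ell_l^3/24\ge1/(24k^2)$. The estimator depends only on cells and outcomes, and the expected number of ladder events is $nJ^2/2$. Thus
$$EL\ge\frac{nJ^2}2\cdot\frac{\delta^2}{24k^2}\gtrsim\min\{n,\ nH/M\}.$$
This settles $m=1$. For $m\ge2$, the cells that meet the lower half contain no ladder events. As in Theorem 2, each of them that is visited contributes at least $1/4$. Their starting probabilities are at most $1/M$ and sum to $1/2$, so $EL\gtrsim\min\{n,M\}$. Since $\max\{M,nH/M\}\ge\sqrt{nH}$, the claim follows. ∎

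For $H=1$, part (a) is the classical rate of nonparametric regression [16]. The new information is the dependence on $H$. On a two-dimensional pitch, estimating the values of all actions in $n$ long possessions is hardly more difficult than fitting an Expected Goals model to $n$ shots. For $d\ge3$, the minimax loss per possession tends to zero if and only if $n/H^{d/2-1}\to\infty$. Part (b) shows that tuning the grid size cannot replace the artificial passes, even if the best size is known. These distinctions matter most for tracking data, where a possession has many frames.

## 5 Rule of thumb

The best $\lambda$ in (2) depends on the unknown roughness of the threat surface. It can be set from the data by a version of the discrepancy principle from inverse problems. Let $\bar q>0$ be a known upper bound on $q$, such as the expected number of goals, and put $\gamma=\sqrt{\bar q(R+1)/\alpha}$ for a level $\alpha\in(0,1)$. The rule of thumb is: *use a grid as fine as the recorded positions justify, and increase the number of artificial passes until*
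$$\lambda\sqrt{\mathcal E(\widehat{xT}_\lambda)}=\gamma.$$
If this value is never reached, use the constant surface equal to the fraction of possessions that end in a goal.

**Proposition 2.** *In the general setting of Section 2, with probability at least $1-\alpha$, the selected surface $f$ satisfies*
$$L(f)\le\min_{\text{surfaces }g}\Big\{4A(g)+8\gamma\sqrt{\mathcal E(g)}\Big\}+4\gamma.$$

*Proof.* By (6) and Markov's inequality, $\mathcal E(W)+Z_0^2\le\gamma^2$ with probability at least $1-\alpha$. Inequality (8) holds for all $g$ and $\lambda$ simultaneously. Write $b=\mathcal E(g)^{1/2}$ and $b_\lambda=\mathcal E(\widehat{xT}_\lambda)^{1/2}$. On this event, Cauchy–Schwarz gives
$$L(\widehat{xT}_\lambda)\le4A(g)+4\gamma+4\big[\gamma(b_\lambda+b)-\lambda b_\lambda(b_\lambda-b)\big].$$
If $\lambda b_\lambda=\gamma$, the bracket equals $2\gamma b$.

The function $\lambda b_\lambda$ is continuous and tends to zero as $\lambda\to0$. If it never equals $\gamma$, then $b_\lambda<\gamma/\lambda$ for all $\lambda$, and the bracket is at most $2\gamma b+\gamma b_\lambda$. Taking $\phi=1$ in (4) shows that $\widehat{xT}_\lambda$ then converges to the stated constant as $\lambda\to\infty$. The bound follows in the limit. ∎

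As an illustration, consider one league season with $N=620{,}000$ events, as in [3], and suppose that $q\le1{,}000$ and $\mathcal E(g)\le1$. Table 1 evaluates the last three terms of (2) for the fixed choice $\lambda=\sqrt{1000(4+\log M)}$. Multiplying the number of cells by 5,000 raises their root mean square contribution by less than 15%.

| Grid | $\lambda$ | Last three terms of (2) | Root mean square per event |
|---|---|---|---|
| $14\times14$ | 96 | 256 | 0.020 |
| $100\times100$ | 115 | 293 | 0.022 |
| $1000\times1000$ | 133 | 330 | 0.023 |

*Table 1: Rounded values of the bound for one season, without the approximation term.*

These numbers are worst-case bounds, and the rule has not been tested on match data. They are not comparable with the threshold of 0.03 in [3], which concerns the maximal error over cells. It also remains open whether the factor $\sqrt{\log H}$ in Theorem 3(a) is necessary. For valuing actions, however, the results show that a fine grid need not be avoided: the model remains a Markov chain fitted by counting, and refining the grid has only a logarithmic cost.
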